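# Breakdown after Random Projections: Sharp Limits for the Location-Scale Family

Claude

*Autonomous unpublished manuscript*

**Abstract:** A large i.i.d. sample from a location-scale family can be stored as $B$ blocks of size $J$, each reduced to a few randomly weighted sums. This paper asks how large a fraction of the original observations may come from an arbitrary distribution, independently of the weights, before every estimator of location breaks down. As $B\to\infty$, uniformly in $J$, this fraction is asymptotic to $\frac12(1-B^{-1/(2J)})$ for plain sums. It is asymptotic to $\min\{\frac12,1-B^{-1/J}\}$ for weights with a density, if each sum is stored with the total and the norm of its weights. With one sum per block, a fixed weight distribution and $\log B\ll J=B^{o(1)}$, it is asymptotic to $c\log B/J$. Here $c=\frac14$ for constant weights, $c=\frac12$ for nonconstant weights with finitely many values, all nonzero, and $c=1$ for weights with a density. The estimator for plain sums rests on a theorem of Green and Konyagin from additive combinatorics.

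**Keywords:** compressed data; breakdown point; gross-error model; Hellinger distance; lower bound; Littlewood problem; location-scale family

## 1. Introduction

When data arrive too quickly to be stored or cleaned, each block of observations may be replaced by a few linear combinations. Li, Vidyashankar, Diao and Ahmed [1] studied this scheme for location-scale families. They compress each of $B$ blocks of size $J$ into $S$ sums, using i.i.d. weights with mean one and variance $\gamma_0^2$, and then apply minimum Hellinger distance estimation. They show that the limit distribution and the influence function are continuous as $\gamma_0\to0$.

The robustness results of [1] concern contamination of the compressed values, whereas gross errors usually occur before compression. Section 4.5 of [1] points out this difference and asks how $\gamma_0$ affects the breakdown point. The purpose of this paper is to find the highest breakdown point that any estimator can have when the original observations are contaminated. To first order, in the cases treated here, it depends on the type of the weight distribution and not on the size of $\gamma_0$. For Gaussian weights, large $B$ and $J\ge\log B$, it is discontinuous at $\gamma_0=0$.

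Under the gross-error model [2] with level $\varepsilon$, a block is free of outliers with probability $(1-\varepsilon)^J$. Guarantees that need a majority of clean blocks therefore stop below $\varepsilon=(\log2)/J$. This limit is familiar from cellwise contamination [3], and a limit of the same order applies to the median of means [4]. For long blocks, the optimal levels found here are larger by a factor of order $\log B$, so that almost every block is contaminated.

The closest earlier work concerns inference from sums. Guttorp and Siegel [5] studied which features of a sparsely observed random walk are estimable. Decompounding recovers the jump law of a compound Poisson process from its increments [6,7], and Coca [8] also estimates the drift, at fixed intensity. Duval and Kappus [9] estimate a jump density, under moment assumptions, with up to about $\frac14\log B$ jumps per increment. Their constant, like our first one, comes from the smallest possible modulus of the characteristic function. A breakdown point, however, requires uniformity over all contaminating laws, and the empirical characteristic function is not consistent in supremum norm on an interval uniformly over these laws. We overcome this with the discrete intermediate value theorem of Green and Konyagin [10].

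Section 2 describes the model. Section 3 contains the main results and their proofs. Section 4 evaluates a bound at the sample sizes used in [1]. Section 5 discusses limitations and extensions, and Section 6 concludes.

## 2. Background on Compression and Breakdown

Let $f$ be a known density on $\mathbb R$ and let $\theta=(\mu,\sigma)\in\mathbb R\times(0,\infty)$. No moment or smoothness condition is placed on $f$. The observations $X_{jl}$, $1\le j\le J$, $1\le l\le B$, are i.i.d. With probability $1-\varepsilon$ an observation is *clean*, that is, equal to $\mu+\sigma Z_{jl}$ with $Z_{jl}\sim f$. Otherwise it is an *outlier* drawn from an arbitrary law $Q$. The set $\mathcal N_\varepsilon(\theta)$ of the resulting laws increases with $\varepsilon$.

The sensing matrices $R_l=(r_{ijl})$ are of order $S\times J$ and are independent of the data. Their entries are i.i.d. with law $q$, mean one and variance $\gamma_0^2<\infty$. Unless stated otherwise, the stored data are the triples of [1]:
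$$\widetilde Y_{il}=\sum_j r_{ijl}X_{jl},\qquad r_{i\cdot l}=\sum_j r_{ijl},\qquad \omega_{il}^2=\sum_j r_{ijl}^2 .$$
We drop the indices $i$ and $l$ when they are not needed. The following is a minimax, probabilistic version of the breakdown point (see [11]).

**Definition 1.** *The level $\varepsilon$ is tolerable if there are a possibly randomized estimator $T$, based on the stored data, and a constant $K<\infty$ such that*
$$P(|T-\mu|>K\sigma)\le\tfrac14\quad\text{for all }\theta\text{ and all }Q .$$
*Both $T$ and $K$ may depend on $\varepsilon,B,J,S,f$ and $q$. The optimal breakdown point $\varepsilon^*$ is the supremum of the tolerable levels, with $\sup\emptyset=0$. For scale, $\varepsilon^*_\sigma$ is defined in the same way with the event $|\log(T/\sigma)|>K$.*

A level is not tolerable if arbitrarily distant parameter values admit stored data whose laws are at total variation distance less than $\frac12$. The equal mixture of two clean laws lies in both of their neighborhoods at level $\frac12$. Hence $\varepsilon^*\le\frac12$ and $\varepsilon^*_\sigma\le\frac12$.

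For discrete laws, the squared Hellinger distance satisfies
$$H^2(P_0,P_1)=\sum_x\big(P_0^{1/2}(x)-P_1^{1/2}(x)\big)^2\le\sum_x\frac{(P_0(x)-P_1(x))^2}{P_0(x)+P_1(x)}.\tag{1}$$
It is subadditive over products, and total variation distance is at most $H$.

For a finite signed measure $\nu$, we write $\hat\nu(t)=\int e^{itx}\nu(dx)$, $\|\nu\|$ for its total variation norm, and $\nu_\pm$ for its positive and negative parts. For $\nu\ge0$, $\mathrm{CP}(\nu)$ is the compound Poisson law with characteristic function $\exp(\hat\nu-\|\nu\|)$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Throughout, $B\ge3$ and $B'=\lfloor B/2\rfloor$.

## 3. Breakdown Points for Compressed Data

### 3.1. Main Results

We begin with plain sums.

**Theorem 1.** *Let $\gamma_0=0$. As $B\to\infty$, uniformly in $J$ and $f$,*
$$\varepsilon^*=(1+o(1))\,\frac{1-B^{-1/(2J)}}2 .$$
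*If $J\ge\log B$, then $\varepsilon^*$ differs from $\frac12(1-B^{-1/(2J)})$ by $O(\log\log B/J)$.*

The next theorem shows that, for long blocks, any randomization at least doubles this value. It also limits the gain from finitely valued weights, such as the Rademacher weights $1\pm\gamma_0$ with $\gamma_0\neq1$.

**Theorem 2.** *Let $q$ be fixed, with $\gamma_0>0$.*

*(i) If $B\to\infty$ and $J/\log B\to\infty$, then $\varepsilon^*\ge(1-o(1))\log B/(2J)$.*

*(ii) If $S=1$ and $q$ is supported on $k$ nonzero values, then for all $B$ and $J$, even if all the weights are stored,*
$$\varepsilon^*\le\frac{\log B+Ck^3\log(2J)}{2J}.$$

For $1\le S\le J$, let $G_S(\varepsilon)=P(\mathrm{Bin}(J,\varepsilon)<S)$, and let $e_S$ solve $G_S(e_S)=1/B$. In particular, $e_1=1-B^{-1/J}$.

**Theorem 3.** *Let $q$ have a density. As $B\to\infty$, the following hold uniformly in $J,S,f$ and $q$.*

*(i) For the stored triples and every $S\ge1$, $\varepsilon^*=(1+o(1))\min\{\frac12,1-B^{-1/J}\}$.*

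*(ii) If the matrices $R_l$ are also stored and $S\le J$, then $\varepsilon^*=(1+o(1))\min\{\frac12,e_S\}$.*

Thus additional projections raise the breakdown point to first order only if more than the triples is stored. The three theorems immediately give the following comparison.

**Corollary 1.** *(i) Let $S=1$ and let $q$ be fixed. If $B\to\infty$, $J/\log B\to\infty$ and $\log J/\log B\to0$, then*
$$\frac{J\varepsilon^*}{\log B}\longrightarrow\begin{cases}1/4,&q=\delta_1,\\ 1/2,&q\text{ is supported on finitely many nonzero values and }\gamma_0>0,\\ 1,&q\text{ has a density.}\end{cases}$$
*(ii) Let $q=N(1,\gamma_0^2)$. There is an absolute $B_0$ such that, for $B\ge B_0$ and $J\ge\log B$, we have $\varepsilon^*(\gamma_0)\ge2\varepsilon^*(0)>0$ for every $\gamma_0>0$.*

The scale parameter shows no such dependence on the weights.

**Theorem 4.** *Let $S=1$ and let $q$ be fixed, with $q(\{0\})=0$. The case $q=\delta_1$ is allowed. As $B\to\infty$, uniformly in $J$, $\varepsilon^*_\sigma=(1+o(1))\min\{\frac12,1-B^{-1/J}\}$.*

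### 3.2. Reduction to Testing

In this subsection $S=1$. The first lemma allows lower bounds to be constructed without noise.

**Lemma 1.** *Let $P(W_0=0)\ge1-\varepsilon$ and $P(W_1=d)\ge1-\varepsilon$ for some $d\ne0$. For $e=0,1$, let $P_e^r$ be the law of $\sum_jr_jW_{e,j}$ given the weights $r$, where the $W_{e,j}$ are independent copies of $W_e$. If $BH^2(P_0^r,P_1^r)\le\frac29$ for almost every $r$, then $\varepsilon^*\le\varepsilon$, even if all the weights are stored.*

**Proof.** Let $Z\sim f$ be independent of $W_e$. The law of $\Delta W_e+Z$ belongs to $\mathcal N_\varepsilon(e\Delta d,1)$. Given the weights, its compressed value arises from that of $W_e$ by scaling and adding independent noise. The two samples are therefore at total variation distance at most $\sqrt{2/9}<\frac12$, for every $\Delta$. □

For the converse direction, consider the hypotheses
$$\mathcal H_e(\eta):\qquad|\mu-e|\le\eta,\quad|\sigma|\le\eta,\quad Q\text{ arbitrary}\qquad(e=0,1).$$
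Negative $\sigma$ is allowed here. We turn tests into an estimator by the selection rule of Birgé [12].

**Lemma 2.** *Assume that $B'(1-\varepsilon)^J\ge3(1+\gamma_0^2)$. Assume also that, for some $\eta>0$, a test of $\mathcal H_0(\eta)$ against $\mathcal H_1(\eta)$ based on $B'$ blocks has both error probabilities at most $1/(20B)$. Then $\varepsilon$ is tolerable.*

**Proof.** The candidates are the ratios $\widetilde Y_l/r_{\cdot l}$ with $l\le B'$ and $r_{\cdot l}\ne0$. By the Cauchy–Schwarz inequality, $P(r_\cdot\ne0)\ge1/(1+\gamma_0^2)$. Hence some candidate comes from a block without outliers, with probability at least $1-e^{-3}$. Let $y_0$ be the first such candidate. The law of $(y_0-\mu)/\sigma$ does not depend on $\theta$ or $Q$. Choose $K_0\ge1$ such that $|y_0-\mu|\le K_0\sigma$ with probability at least $0.95$.

For an ordered pair $(y,y')$ of distinct candidates, apply the test to the next $B'$ blocks with $\widetilde Y$ replaced by $(\widetilde Y-yr_\cdot)/(y'-y)$. These are the compressed values of $(X-y)/(y'-y)$. Let $d(y)$ be the largest $|y'-y|$ for which $\mathcal H_0$ is rejected, or zero if there is none. Let $T$ minimize $d$ over the candidates.

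Put $K_1=K_0/\eta$. If $|y-y_0|>K_1\sigma$, then the pair $(y_0,y)$ satisfies $\mathcal H_0(\eta)$ and the pair $(y,y_0)$ satisfies $\mathcal H_1(\eta)$. There are at most $B$ such pairs, so all their tests are correct with probability at least $0.95$. In that case $d(y_0)\le K_1\sigma<d(y)$ for each such $y$. Hence $|T-\mu|\le(K_0+K_1)\sigma$, except with probability $e^{-3}+0.1<\frac14$. □

Our tests use the characteristic function $\varphi$ of $\widetilde Y$ and its empirical version $\varphi_{B'}$. Hoeffding's inequality, applied to the real and imaginary parts, gives
$$P(|\varphi_{B'}(t)-\varphi(t)|>\delta)\le4\exp(-B'\delta^2/4).\tag{2}$$
Under $\mathcal H_e(\eta)$, let $\varphi^0$ be the characteristic function obtained when every clean observation is replaced by $e$. Then
$$|\varphi(t)-\varphi^0(t)|\le J\,E\min\{2,\eta|tr|(1+|Z|)\},\qquad r\sim q.\tag{3}$$
This bound does not depend on $Q$, and it tends to zero with $\eta$, uniformly for bounded $t$.

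### 3.3. Constant Sensing Variables

When $\gamma_0=0$ all rows coincide, so we take $S=1$. We use the following result ([10], Theorem 1.3).

**Theorem (Green and Konyagin).** *Let $N\ge3$ be prime and let $g:\mathbb Z/N\mathbb Z\to\mathbb R$ have mean zero. Put $\|g\|_A=\sum_m|N^{-1}\sum_xg(x)e^{2\pi imx/N}|$. Then*
$$\min_x|g(x)|\le C\|g\|_A\left(\frac{\log\log N}{\log N}\right)^{1/3}.$$

A phase of the form $t+\operatorname{Im}\hat\nu(t)$ can oscillate arbitrarily fast. The next lemma shows that one fixed grid nevertheless always meets it in the left half of the circle.

**Lemma 3.** *For each $M\ge1$ there is a set $\mathcal T\subset\mathbb R$ of at most $\exp(CM^4)$ points with the following property. For every signed measure $\nu$ on $\mathbb R$ with $\|\nu\|\le M$, some $t\in\mathcal T$ satisfies $\cos(t+\operatorname{Im}\hat\nu(t))\le0$.*

**Proof.** Put $L=6M$. Let $\tau$ be the $1$-periodic function with $\tau(x)=16L|x|-4L$ for $|x|\le\frac12$. For a prime $N$ to be chosen, let $\mathcal T=\{\tau(m/N):0\le m<N\}$. Write $a=\operatorname{Im}\hat\nu$, and suppose that $\cos(t+a(t))>0$ on $\mathcal T$.

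Let $\chi$ equal one on $[-L,L]$, vanish outside $[-2L,2L]$, and be linear in between. Define
$$g(x)=\tau(x)+\chi(\tau(x))\,a(\tau(x))-\pi .$$
At the points $m/N$ with $|\tau|\le L$, our supposition gives $|g|>\pi/2$. Where $|\tau|>L$, the function $g$ has the sign of $\tau$, and $|g|\ge L-M-\pi>\pi/2$.

We next bound the sum of the moduli of the Fourier coefficients of $g$. For real $u$, the function $\chi(\tau(x))e^{iu\tau(x)}$ on $[-\frac12,\frac12]$ is a sum of two pieces. Each is a fixed trapezoid multiplied by $e^{ivx}$, with $v=\pm16Lu$, and by a constant of modulus one. The $m$th coefficient of such a piece has modulus at most $C/(1+|v-2\pi m|^2)$, which is summable uniformly in $v$. Now $a$ is the transform of a complex measure of norm at most $M$. Integrating over $u$ shows that the coefficients of $g$ have absolute sum at most $CM$. Restriction to the points $m/N$ only adds together coefficients with congruent indices, so $\|g\|_A\le CM$ on $\mathbb Z/N\mathbb Z$.

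The mean of $g$ over these points is at most $5L$ in modulus. For large $N$, the means of $(\tau-L)_+$ and $(-\tau-L)_+$ are at least $L/2$, and both functions have norm at most $CL$. If the mean of $g$ is negative, add a multiple of the first function to make it zero. If it is positive, subtract a multiple of the second. The multiplier lies in $[0,10]$, and the change does not decrease $|g|$ at any point.

The theorem of Green and Konyagin now gives $\pi/2\le CM(\log N)^{-1/4}$. This is false if $\log N$ is a sufficiently large multiple of $M^4$, and Bertrand's postulate supplies such a prime. □

**Proposition 1.** *Let $\gamma_0=0$ and $\varepsilon<\frac12$. If $B(1-2\varepsilon)^{2J}\ge C(\log B)^4$ for a sufficiently large $C$, then $\varepsilon$ is tolerable.*

**Proof.** For a probability measure $Q$, put $\Phi_Q=(1-\varepsilon+\varepsilon\hat Q)^J$. Let $\delta=(1-2\varepsilon)^J/5$, so that $|\Phi_Q|\ge5\delta$. The logarithmic series gives $\Phi_Q=(1-\varepsilon)^J\exp\hat\nu_Q$, where
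$$\nu_Q=J\sum_{m\ge1}\frac{(-1)^{m-1}}m\Big(\frac\varepsilon{1-\varepsilon}\Big)^mQ^{*m},\qquad\|\nu_Q\|\le J\log\frac{1-\varepsilon}{1-2\varepsilon}\le\tfrac12\log B .$$
Take $\mathcal T$ from Lemma 3 with $M=\log B$, and apply the lemma to $\nu_{Q'}-\nu_Q$. At some $t\in\mathcal T$, the angle between $\Phi_Q(t)$ and $e^{it}\Phi_{Q'}(t)$ is at least $\pi/2$. Therefore
$$\max_{t\in\mathcal T}|\Phi_Q(t)-e^{it}\Phi_{Q'}(t)|\ge5\delta\qquad\text{for all }Q,Q'.\tag{4}$$

Under $\mathcal H_e(\eta)$, $\varphi^0(t/J)$ has the form $\Phi_{Q'}(t)$ if $e=0$ and the form $e^{it}\Phi_{Q'}(t)$ if $e=1$. Choose $\eta$ so that the bound in (3) is at most $\delta$ on $\mathcal T/J$. Accept $\mathcal H_0$ when
$$\inf_Q\max_{t\in\mathcal T}|\varphi_{B'}(t/J)-\Phi_Q(t)|\le2\delta .$$
The statistic is a continuous function of the data. By (4), the decision is correct whenever $|\varphi_{B'}-\varphi|\le\delta$ on $\mathcal T/J$. By (2), this fails with probability at most $4|\mathcal T|\exp(-B'\delta^2/4)\le1/(20B)$. The assumption also gives $B'(1-\varepsilon)^J\ge3$, so Lemma 2 applies. □

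We turn to the matching lower bound. It uses a signed Lévy measure, as in the theory of quasi-infinitely divisible laws [13], to imitate a unit shift outside a short interval of frequencies. A binomial factor then makes that interval unobservable.

**Proposition 2.** *Let $\gamma_0=0$, $0<p<\frac12$ and $\Lambda=(2+Jp)/(1-2p)$. If $B\Lambda^2(1-2p)^{2J}\le c$, then $\varepsilon^*\le p+C\log\Lambda/J$.*

**Proof.** Write $\rho=1-2p$. Let $s$ be odd, continuous and $2\pi$-periodic, with $s(t)=t$ on $[0,\pi-1/\Lambda]$ and $s$ linear on $[\pi-1/\Lambda,\pi]$. Then $is=\hat\nu$ for a real odd sequence $\nu$ on $\mathbb Z$. Over one period, $s$ has variation at most $C$, while the variation of $s'$ and the integral of $s'^2$ are at most $C\Lambda$. Hence
$$|\nu(m)|\le C\min\{|m|^{-1},\Lambda m^{-2}\},\qquad\|\nu\|\le C\log\Lambda,\qquad\sum_mm^2\nu(m)^2\le C\Lambda.\tag{5}$$

Let $w$ be the probability distribution on $\mathbb Z$ proportional to $(1+m^2)^{-1}$. Take independent variables $\beta\sim\mathrm{Bernoulli}(p)$ and $V_\pm\sim\mathrm{CP}((\nu_\pm+w)/J)$, and set
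$$W_0=\beta+V_+,\qquad W_1=1/J+\beta+V_- .$$
These equal $0$ and $1/J$, respectively, with probability at least $1-p-C\log\Lambda/J$.

Put $\Pi_\pm=\mathrm{CP}(\nu_\pm+w)$. The block sums have laws
$$P_0=\mathrm{Bin}(J,p)*\Pi_+,\qquad P_1=\delta_1*\mathrm{Bin}(J,p)*\Pi_- .$$
Since $\nu$ has total mass zero, $\hat\Pi_+=e^{is}\hat\Pi_-$. The difference $D=P_0-P_1$ therefore satisfies
$$\hat D(t)=(1-p+pe^{it})^J\,\hat\Pi_-(t)\,\big(e^{is(t)}-e^{it}\big).$$
On $[0,2\pi]$ this vanishes unless $|t-\pi|\le1/\Lambda$. For such $t$,
$$|1-p+pe^{it}|^2=\rho^2+4p(1-p)\cos^2(t/2)\le\rho^2+p/\Lambda^2\le\rho^2(1+1/J).$$
There the first factor of $\hat D$ is bounded by $2\rho^J$, and its derivative by $2\Lambda\rho^J$. The other two factors are bounded and absolutely continuous, and by (5) their derivatives have $L^2$ norm at most $C\sqrt\Lambda$. Parseval's identity yields
$$\sum_m(\Lambda^2+m^2)D(m)^2\le C\Lambda^2\rho^{2J}.\tag{6}$$

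It remains to bound $P_0$ from below. Let $P'=\mathrm{Bin}(J,p)*\mathrm{CP}(\nu_+)$. By (5), for a large constant $C_1$, a jump of modulus above $C_1\Lambda$ occurs with probability at most $\frac14$. The smaller jumps have expected total modulus at most $C\Lambda$, and $Jp\le\Lambda$. Markov's inequality thus gives $P'([-C\Lambda,C\Lambda])\ge\frac12$. Since $\mathrm{CP}(w)\ge e^{-1}w$,
$$P_0(m)\ge e^{-1}(w*P')(m)\ge\frac c{\Lambda^2+m^2}.$$
Together with (1) and (6), this gives $H^2(P_0,P_1)\le C\Lambda^2\rho^{2J}$. Lemma 1 completes the proof. □

**Proof of Theorem 1.** Let $\ell=\log B$ and $b(x)=\frac12(1-e^{-x/(2J)})$. The function $b$ is increasing and concave, with $b(0)=0$, $b'\le1/(4J)$ and $b(\ell)\ge c\min\{1,\ell/J\}$. For large $B$, Proposition 1 gives $\varepsilon^*\ge b(\ell-5\log\ell)$. This is at least $(1-5\log\ell/\ell)\,b(\ell)$, and also at least $b(\ell)-C\log\ell/J$.

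If $J<\ell^{2/3}$, then $b(\ell)\to\frac12$ uniformly, and the bound $\varepsilon^*\le\frac12$ suffices. Otherwise take $p=b(\ell+x)$ with $x=C_2(\log\ell+\ell/J)$. For large $B$ we have $x\le\ell$, and hence $\log\Lambda\le\log(2+\ell)+\ell/J$. Since $B(1-2p)^{2J}=e^{-x}$, Proposition 2 applies when $C_2$ is large. It gives
$$\varepsilon^*\le b(\ell)+C(\log\ell+\ell/J)/J .$$
The last term is $o(b(\ell))$, and it is $O(\log\ell/J)$ when $J\ge\ell$. □

### 3.4. Nonconstant and Finitely Valued Sensing Variables

With random weights, an incorrect centering affects the modulus of the characteristic function as well as its phase. It is then enough to observe a positive fraction of the frequencies.

**Proof of Theorem 2(i).** We use one row per block. Fix $u\in(0,\frac14)$ and put $\varepsilon=(\frac12-2u)\log B/J$, which tends to zero. Let $\delta=\frac14B^{-1/2+u}$. Let $\psi$ be the characteristic function of $rX$ for independent $r\sim q$ and $X\sim Q$, and let $t$ be standard normal.

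Under $\mathcal H_0$, $\varphi^0=(1-\varepsilon+\varepsilon\psi)^J$. We have $E\operatorname{Re}\psi(t)=Ee^{-(rX)^2/2}\ge0$ and $\operatorname{Re}\psi\le1$. Hence $\operatorname{Re}\psi(t)\ge-u$ with probability at least $u/(1+u)\ge u/2$. For such $t$ and large $B$,
$$|\varphi^0(t)|\ge(1-\varepsilon(1+u))^J\ge4\delta .$$

Under $\mathcal H_1$, $\varphi^0=((1-\varepsilon)\hat q+\varepsilon\psi)^J$. Since $q$ is nondegenerate, $|\hat q|<1$ almost everywhere. Choose $h>0$ with $P(|\hat q(t)|>1-h)\le u/8$. Outside this event, $|\varphi^0(t)|\le e^{-hJ/2}\le1/B$ for large $B$.

By (3), choose $\eta$ so that $|\varphi(t)-\varphi^0(t)|\le1/B$ except with probability $u/8$. For large $B$ it follows that, uniformly in $Q$,
$$P(|\varphi(t)|\ge3\delta)\ge3u/8\ \text{ under }\mathcal H_0(\eta),\qquad P(|\varphi(t)|\ge\delta)\le u/4\ \text{ under }\mathcal H_1(\eta).$$
Draw $B'$ independent copies of $t$. Accept $\mathcal H_0$ if $|\varphi_{B'}(t)|\ge2\delta$ for a fraction at least $5u/16$ of them. By (2) and Hoeffding's inequality, each error probability is at most $4B\exp(-cB^{2u})+\exp(-cu^2B)$. Also $B'(1-\varepsilon)^J\to\infty$. Lemma 2 shows that $\varepsilon$ is tolerable for large $B$, and $u$ was arbitrary. □

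For the converse we construct outliers such that a single one, whichever weight it receives, erases the difference between two models. The classical ingredient is a pair of distinct characteristic functions that agree on an interval (see [14], Chapter XV).

**Proof of Theorem 2(ii).** Let $a_1,\dots,a_k$ be the values of the weights. Let $U$ be an integer-valued variable with characteristic function $(1-J|t|)_+$ on $[-\pi,\pi]$. It exists because this function has nonnegative Fourier coefficients. For $1\le m\le J$, a sum of $m$ independent copies of $U$ vanishes with probability
$$\frac1{2\pi}\int(1-J|t|)_+^m\,dt=\frac1{\pi J(m+1)}\ge\frac1{2\pi J^2}.\tag{7}$$

Let $s$ be odd and $2\pi$-periodic, with $s(t)=\min\{t,(2/J-t)_+\}$ on $[0,\pi]$. Then $is=\hat\nu$, where $\nu$ is real and odd and $|\nu(m)|\le C\min\{J^{-2},m^{-2}\}$. Thus $\|\nu\|\le C/J$. Let $V_0\sim\mathrm{CP}(\nu_+)$ and $V_1-1\sim\mathrm{CP}(\nu_-)$. The characteristic functions of $V_0$ and $V_1$ agree on $[-1/J,1/J]$. Consequently, for independent summands and every $m$,
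$$U+V_{0,1}+\dots+V_{0,m}\ \overset d=\ U+V_{1,1}+\dots+V_{1,m}.\tag{8}$$

With $\beta\sim\mathrm{Bernoulli}(p)$ and copies $U_{ih}$ of $U$, all independent, define
$$W_e=V_e+\beta\,\Xi,\qquad\Xi=\sum_{i,h=1}^k\frac{a_h}{a_i}U_{ih}.$$
Then $P(W_e=e)\ge1-p-C/J$ for $e=0,1$. Fix the weights. The compressed value is a sum of the independent terms
$$A_e=\sum_ha_h\sum_{j:\,r_j=a_h}V_{e,j},\qquad\Gamma=\sum_jr_j\beta_j\Xi_j .$$
Let $\mathcal A_e$ be the law of $A_e$ and $P_e$ the law of $A_e+\Gamma$. All these laws are discrete.

Condition on the $\beta_j$, and suppose that $\beta_j=1$ for some $j$, with $r_j=a_i$. Then $\Gamma$ contains the independent summand $\sum_ha_hU_{ih}^{(j)}$. Applying (8) for each $h$ shows that the conditional law of $A_e+\Gamma$ does not depend on $e$. Therefore
$$P_0-P_1=(1-p)^J(\mathcal A_0-\mathcal A_1).$$
Given the $\beta_j$, the variable $\Gamma$ is a linear combination of $k^3$ independent sums, each of at most $J$ copies of $U$. By (7), $P(\Gamma=0)\ge\kappa$, where $\kappa=(2\pi J^2)^{-k^3}$. Hence $P_e\ge\kappa\mathcal A_e$, and (1) gives
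$$H^2(P_0,P_1)\le\frac{(1-p)^{2J}}\kappa\sum_x\big(\mathcal A_0(x)+\mathcal A_1(x)\big)\le\frac{2\exp(-2Jp)}\kappa .$$
Take $p=\log(9B/\kappa)/(2J)$. If $p>1$ the claimed bound is trivial. Otherwise Lemma 1 gives $\varepsilon^*\le p+C/J$. □

### 3.5. Sensing Variables with a Density

With continuous weights, contaminated blocks are unlikely to agree on a false location. The estimator below is a version of Rousseeuw's least median of squares [15], with a lower quantile in place of the median.

**Proposition 3.** *Let $q$ have a density, let $S\le(J+1)/2$, and let the matrices be stored. If $\varepsilon<\frac12$ and $BG_S(\varepsilon)(1-2\varepsilon)^2\ge C$, then $\varepsilon$ is tolerable. For $S=1$ only $\widetilde Y_l$ and $r_{\cdot l}$ are needed.*

**Proof.** Consider one block. For a set $I$ of $S-1$ column indices, let $v_I$ be a unit vector orthogonal to these columns of $R$, chosen as a measurable function of them. For $S=1$ take $v_\emptyset=1$. Define
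$$D(y)=\min_I|\langle v_I,\widetilde Y-yR\mathbf 1\rangle|.$$
For $x\in\mathbb R^J$, the quantity $\langle v_I,Rx\rangle$ involves only the $x_j$ with $j\notin I$. Its modulus is at most $\sum_{i,j}|r_{ij}|\cdot\max_{j\notin I}|x_j|$.

For a bound in the other direction, condition on the columns in $I$. Some entry of $R$ outside these columns has a coefficient of modulus at least $S^{-1/2}\max_{j\notin I}|x_j|$. Conditioning on all the other entries gives
$$P\Big(|\langle v_I,Rx\rangle|<hS^{-1/2}\max_{j\notin I}|x_j|\Big)\le\sup_zq([z-h,z+h]),$$
which tends to zero with $h$.

Let $x_{[S]}=\min_I\max_{j\notin I}|x_j|$, the $S$th largest of the $|x_j|$. A union bound over $I$ shows that, for each $\alpha>0$, there is $A<\infty$ such that
$$A^{-1}(X-y\mathbf 1)_{[S]}\le D(y)\le A\,(X-y\mathbf 1)_{[S]}\tag{9}$$
with probability at least $1-\alpha$, for all fixed $X$ and $y$.

The candidates are the ratios $\langle v_I,\widetilde Y_l\rangle/\langle v_I,R_l\mathbf 1\rangle$, over all $I$ and $l\le B'$. Their denominators are almost surely nonzero. Taking $\alpha=1/(100B^22^J)$, we obtain (9) for all candidates and all blocks $B'<l\le2B'$, with probability at least $0.99$.

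Call a block *good* if it has fewer than $S$ outliers, and *bad* if it has fewer than $S$ clean observations. These events have probabilities $G=G_S(\varepsilon)$ and $G'=G_S(1-\varepsilon)$. Since $J-2(S-1)\ge1$, termwise comparison gives $G'\le G\varepsilon/(1-\varepsilon)$. Hence $G-G'\ge(1-2\varepsilon)G$.

Let $m=\lceil B'(G+G')/2\rceil$. By Chebyshev's inequality and the assumption, with probability at least $0.9$ the first $B'$ blocks include a good one, while the next $B'$ include at least $m$ good ones and fewer than $m$ bad ones. Choose $K_0$ such that, with probability at least $0.99$, all the $Z_{jl}$ and all the ratios $\langle v_I,R_lZ_l\rangle/\langle v_I,R_l\mathbf 1\rangle$ have modulus at most $K_0$.

Let $D_{(m)}(y)$ be the $m$th smallest value of $D(y)$ over the blocks $B'<l\le2B'$, and let $T$ minimize it over the candidates. On the above events, a good block with $l\le B'$ and a set $I$ containing its outliers give a candidate $y_0$ with $|y_0-\mu|\le K_0\sigma$. Applying (9) to the good blocks yields
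$$D_{(m)}(T)\le D_{(m)}(y_0)\le2AK_0\sigma.\tag{10}$$
Among any $m$ of the later blocks, one is not bad. Hence (9) also gives $D_{(m)}(T)\ge(|T-\mu|-K_0\sigma)/A$. It follows that $|T-\mu|\le(2A^2+1)K_0\sigma$ with probability at least $0.88$. □

**Proposition 4.** *Let $q$ have a density.*

*(i) If $S\le J$ and $BG_S(\varepsilon)<\frac12$, then $\varepsilon$ is not tolerable, even if the matrices are stored.*

*(ii) If $J\ge3$ and $B(1-\varepsilon)^J<\frac12$, then $\varepsilon$ is not tolerable for the stored triples, whatever the value of $S$.*

**Proof.** Fix any two parameter values, take $Q=N(0,\Delta^2)$ under both, and let $\Delta\to\infty$.

(i) Condition on the positions of the outliers, the $Z_{jl}$ and the matrices. Any $S$ columns are almost surely linearly independent. For a block with at least $S$ outliers, $\widetilde Y$ is therefore Gaussian with covariance $\Delta^2\Sigma$, where $\Sigma$ is nonsingular. Only its mean depends on the parameter, and the mean does not depend on $\Delta$. The conditional total variation distance thus tends to zero. By dominated convergence, the distance between the two samples has upper limit at most $BG_S(\varepsilon)<\frac12$.

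(ii) Condition on the positions of the outliers, the $Z_{jl}$ and the outliers divided by $\Delta$. In a block containing an outlier, $X/\Delta$ converges under both parameters to the same vector $x$, which is almost surely not a multiple of $\mathbf 1$. The rows are conditionally independent. As in (i), it suffices to show that, for a row $r$, the law of $(\langle r,x'\rangle,\langle r,\mathbf 1\rangle,|r|)$ is continuous in total variation at $x'=x$.

Write $x'=a'\mathbf 1+b'u'$, with $b'>0$ and $u'$ a unit vector orthogonal to $\mathbf 1$, and decompose $x$ in the same way. Choose rotations $O'$ tending to the identity, with $O'\mathbf 1=\mathbf 1$ and $O'u'=u$. Put $\Psi(r)=(\langle r,u\rangle,\langle r,\mathbf 1\rangle,|r|)$. The triple in question is the image of $\Psi(O'r)$ under the invertible linear map
$$(z_1,z_2,z_3)\mapsto(b'z_1+a'z_2,\,z_2,\,z_3).$$
The image of an absolutely continuous law under an invertible linear map depends continuously on the map in total variation, as is seen by approximating the density in $L^1$ by continuous functions of compact support. We apply this fact first to $r$ and then to $\Psi(r)$, which has a density because $J\ge3$. The required continuity follows. □

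**Proof of Theorem 3.** The function $G_S$ is the survival function of the $\mathrm{Beta}(S,J-S+1)$ law, so it is log-concave, and $G_S(0)=1$. For fixed $u\in(0,1)$, with $G_S=0$ beyond one, this gives
$$BG_S((1-u)e_S)\ge B^u,\qquad BG_S((1+u)e_S)\le B^{-u}.\tag{11}$$
If $S\le(J+1)/2$, Proposition 3 shows that $(1-u)\min\{\frac12,e_S\}$ is tolerable once $u^2B^u\ge C$. For larger $S$, keep only $S'=\lfloor(J+1)/2\rfloor$ rows. Since $G_{S'}(\frac12)\ge\frac14$, the level $(1-u)/2$ is then tolerable for large $B$. The reverse bound in (ii) follows from Proposition 4(i), (11) and $\varepsilon^*\le\frac12$.

For (i), the lower bound is the case $S=1$. The upper bound follows from Proposition 4(ii) and (11) when $J\ge3$. When $J\le2$ and $B\ge4$, the minimum in the statement equals $\frac12$. □

### 3.6. The Scale Parameter

**Proof of Theorem 4.** The proof of Proposition 4(i) applies to any two parameter values, and for $S=1$ it only requires nonzero weights. With (11) and $\varepsilon_\sigma^*\le\frac12$, this gives the upper bound.

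For the lower bound, let $\varepsilon=(1-u)\min\{\frac12,e_1\}$ and use the statistic $D_{(m)}(T)$ from Proposition 3, discarding candidates with $r_{\cdot l}=0$. As in Lemma 2, a candidate from a block without outliers exists with probability tending to one. The upper inequality in (9) does not require a density, so (10) remains valid.

If a block is not bad, it has a clean observation $j$. Then $D(y)=|\sigma r_jZ_j+V|$, where $Z_j$ is independent of $(r_j,V)$. Since $r_j\ne0$ and $Z_j$ has a density, the probability that $D(y)<h\sigma$ tends to zero with $h$, uniformly in $y$, $\theta$ and $Q$. Choose $h$ such that, with probability at least $0.99$, this happens for no candidate and no block $l>B'$ that is not bad. For large $B$ we then have $h\sigma\le D_{(m)}(T)\le2AK_0\sigma$ with probability at least $\frac34$. □

## 4. Example

The main simulations in [1] use $B=100$ and $J=10^4$, and shift up to half of the compressed values. Proposition 4 is not asymptotic and applies at these sizes. Since $100e^{-5.3}<\frac12$, it gives $\varepsilon^*\le5.3/J$.

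Thus, with Gaussian or Gamma weights and any $S$, no estimator based on the stored triples tolerates arbitrary contamination of $0.053\%$ of the original observations. For the credit card analysis in [1], where $B=100$ and $J=700$, the corresponding bound is $0.76\%$. By the proof of Proposition 4(i), both bounds also hold for plain sums.

## 5. Discussion and Extensions

The three constants in Corollary 1 have distinct causes. Write $\lambda=J\varepsilon$ for the expected number of outliers in a block. With plain sums, outliers can reduce the characteristic function to about $e^{-2\lambda}$ at the only frequencies that reveal a shift, and this must exceed the sampling error $B^{-1/2}$. With finitely valued weights, the clean blocks have total mass about $e^{-\lambda}$ and can be masked by atoms of the contaminated blocks, so this mass must exceed $B^{-1/2}$. With continuous weights no such masking is possible, and the mass need only exceed $B^{-1}$.

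Several questions remain. For finitely valued weights, the constant is determined here only for $S=1$ and $\log B\ll J=B^{o(1)}$. The outliers are assumed independent of the weights, and the estimators use the level $\varepsilon$. We have not optimized the error constant $K$ or the computing time. In particular, Proposition 1 uses $\exp(O(\log^4B))$ frequencies, and it would be of interest to attain the same breakdown point in polynomial time.

## 6. Concluding Remarks

For the compression scheme of [1], with $J\ge\log B$, large $B$, and constant or continuous weights, the best attainable breakdown point is of order $\log B/J$. This exceeds by a factor of order $\log B$ what a majority of clean blocks can guarantee. When $J/\log B\to\infty$, an arbitrarily small continuous randomization of the weights multiplies it asymptotically by four. In the same regime, location estimated from plain sums breaks down at one quarter of the level at which scale does.
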